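# Entanglement-assisted Queues with Long-lived Bell Pairs: A Plateau and a Collapse of the Backlog at Critical Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a better quantum memory shortens the message queue in the entanglement-assisted queueing model of Elsayed, Izyumtseva, KhudaBukhsh and Rizk. We assume a constant arrival rate, a linear assisted service rate, and a monotone Lipschitz classical service rate of linear growth. Near critical load, we approximate the stationary law of the difference of the two queues in total variation, uniformly over small decay rates. When messages and Bell pairs arrive at equal rates, this gives a phase diagram in the scaling parameter $n$ and the pair lifetime $T_n$. Throughout $1\ll T_n\ll n/\log^2 n$, the stationary backlog is asymptotically uniform on an interval of length of order $n/\log n$ that does not depend on $T_n$. At $T_n\asymp n/\log^2 n$, this phase coexists with one in which the backlog is of order $\log n$. We also prove a functional limit theorem for the stationary process, with reflected Bessel, Brownian and piecewise Ornstein–Uhlenbeck limits.

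## 1. Introduction

Stored Bell pairs can speed up the transmission of classical messages, but only until they decohere. Elsayed, Izyumtseva, KhudaBukhsh and Rizk [1] model this with two queues. Queue A holds messages and queue B holds Bell pairs. An assisted transmission removes one item from each queue, and the classical channel operates only while queue B is empty. In [1], a pair lives for a time of order $1/n$. Queue B then averages out, and queue A has a fluid limit of order $n$.

We ask what is gained when the pairs live longer. The decisive case is critical load, where messages and pairs arrive at the same rate. At any higher fixed load, the mean backlog is at least of order $n$ whatever the memory. At critical load, and under the assumptions of Section 2, the answer is as follows. Here $T_n$ is the mean lifetime of a pair, and the entries are limits in law with constant factors omitted.

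| Lifetime | Stationary length of queue A |
|---|---|
| $1/n\ll T_n\ll 1$ | $n/\log(nT_n)$ |
| $T_n\to T\in(0,\infty)$ | $(n/\log n)\times$ Beta |
| $1\ll T_n\ll n/\log^2n$ | $(n/\log n)\times$ Uniform |
| $T_n\sim \text{const}\cdot n/\log^2n$ | mixture of $(n/\log n)\times$ Uniform and $\log n/\lvert\text{Gaussian}\rvert$ |
| $n/\log^2 n\ll T_n\ll n$ | $\sqrt{n/T_n}\,/\lvert\text{Gaussian}\rvert$ |
| $T_n\gtrsim n$ | tight |

Thus the lifetime can grow by a factor of almost $n$ with no first-order effect, after which the backlog drops from $n/\log n$ to $\log n$.

The heuristic reason is a barrier. With a backlog $x\gg\sqrt n$ and a good memory, queue B is roughly Poisson with a mean $m$ of order $n/x$. The classical channel is therefore open for a fraction $e^{-m}$ of the time. This is negligible until $m$ falls to $\log n$, and beyond that point it dominates the fluctuations.

**Mathematical contributions.** Theorem 1 is an averaging principle in total variation that imposes no relation between $n$ and the decay rate. Theorem 2 gives the table above with its constants. Theorem 3 identifies the stationary dynamics in the second, third and fourth rows. There are two difficulties. The mean and relaxation time of queue B are unbounded, and the barrier is produced by an event whose probability tends to zero. We handle them with two explicit correctors, applied to the difference of the queue lengths.

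**Connection to existing literature on averaging and matching queues.** The closest work is [1], which fixes the decay rate and the time horizon and follows the averaging approach of [2, 3]. Quantitative averaging by correctors appears in [4] for fluid limits and in [5] for steady states near a fixed point. In our setting the frozen queue loses its ergodicity in the limit, and the backlog need not concentrate. We combine correctors with the generator form of Stein's method [6], using birth–death Stein factors in the spirit of [7]. Stein's method was combined with state space collapse in [8]. Our exponential drift estimate follows Hajek [9].

Large fluctuations of two balanced pools that are consumed jointly were described in [10]. Diffusion limits for related matching queues are proved in [11, 12], and [13] studies the stability of such queues in quantum switches. Varma and Maguluri [14] obtain uniform and hybrid stationary laws for queues with instantaneous matching, where a controller sets the barriers. Here matching takes time, and the location of the barrier has to be derived from the dynamics. Bessel limits also arise from averaging in polling systems [15], and boundary effects lead to unusual scalings of reaction networks in [16]. We know of no earlier derivation of the plateau or of the collapse.

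Section 2 sets up the model and Section 3 proves the averaging principle. Sections 4 and 5 give the stationary and functional limits. Section 6 discusses their interpretation, and Appendix A records two auxiliary facts.

**Notational conventions.** We write $f\lesssim g$ if $f\le Cg$. In Sections 2 and 3, $C$ depends only on the constants $\beta_1,\beta_2$ below and on the order of any moment involved. The $L^p$ norm is $\|\cdot\|_p$, and $\Rightarrow$ denotes convergence in distribution. We set $0^0=1$.

## 2. Stochastic Model

We use the model of [1] with $r_1\equiv\lambda_A$ and $r_4(y)=M\mu_Ay$. We assume that $r_3$ is nondecreasing and Lipschitz, with $r_3(0)=0$ and $\inf_{y>0} r_3(y)/y>0$. This includes the first numerical example of [1], where $r_3(y)=\mu_Ay$. Pairs are generated at rate $n\lambda$ and have mean lifetime $T_n=1/(n\mu)$. We allow $\mu$ and $\lambda_A$ to depend on $n$.

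Put
$$N=\frac{\lambda n}{M\mu_A},\qquad \nu=\frac\mu\lambda,\qquad \rho=\frac{\lambda_A}{\lambda},\qquad r(s)=\frac1\lambda\, r_3\Big(\frac{\lambda s}{M\mu_A}\Big).$$
Then $r(s)\ge\beta_1s$ and $r$ is $\beta_2$-Lipschitz, for some $\beta_1,\beta_2>0$. In time units of $1/(n\lambda)$, the lengths $(X,Z)$ of queues A and B have the following transitions from $(x,z)$.

| Event | Jump | Rate |
|---|---|---|
| message arrival | $(1,0)$ | $\rho$ |
| pair generation | $(0,1)$ | $1$ |
| classical service | $(-1,0)$ | $c=r(x/N)\mathbf 1_{\{z=0\}}$ |
| assisted service | $(-1,-1)$ | $xz/N$ |
| pair decay | $(0,-1)$ | $\nu z$ |

Let $\mathcal L$ be the generator. Write $\delta=xz/N+\nu z$, and let $R=\rho+1+c+\delta$ be the total jump rate. We work in the critical window
$$|\rho-1|\le\sqrt\varepsilon,\qquad\text{where }\ \varepsilon=\nu+1/N. \tag{1}$$
In all lemmas and proofs, $\varepsilon$ is taken smaller than a constant depending on $\beta_1,\beta_2$.

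The chain is irreducible, and messages leave at rate at least $(\beta_1\wedge1)x/N$. Hence $\mathcal LV+V$ is bounded above for $V=e^x+e^z$. By the Foster–Lyapunov criterion there is a unique stationary law, and $V$ is integrable under it. **From now on the process is stationary.** In particular, $\mathsf E\,\mathcal LF=0$ for every $F$ of polynomial growth.

Our slow variable is $D=X-Z$, with values $d=x-z$. Assisted services do not change it. Balancing the flow across each level gives, for $f$ of polynomial growth,
$$\mathsf E[(\rho+\nu Z)f(D+1)]=\mathsf E[(1+c)f(D)],\qquad \mathsf Ef(Z+1)=\mathsf E[\delta f(Z)]. \tag{2}$$
Taking $f=1$, and balancing the flow through queue A as well, we get
$$\mathsf E\delta=1,\qquad \mathsf Ec=\rho-1+\nu\mathsf EZ\le\rho,\qquad \mathsf ER\le6,\qquad \mathsf E[X\wedge Z]\le\sqrt{\mathsf E[XZ]}\le\sqrt N. \tag{3}$$

Let $m=m(d)$ be the positive root of $m\big((d+m)/N+\nu\big)=1$. This is the level at which the drift of queue B vanishes when $D=d$. For real $d$, set
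$$S=\sqrt{(d+\nu N)^2+4N},\qquad \xi=d+\nu N+m,\qquad \tau=N/S .$$
Then $m=(S-d-\nu N)/2$, and
$$m\xi=N,\quad m+\xi=S\ge2\sqrt N,\quad m'=-\frac mS,\quad m''=\frac{2N}{S^3},\quad |S'|\le1,\quad \tau\le m\wedge\xi\wedge\sqrt N. \tag{4}$$
Thus $m$, $S$ and $\tau$ change by bounded factors when $d$ changes by one. Inside expectations they are evaluated at $D$.

Put $u=z-m$. Since $\xi+u=x+\nu N\ge0$, we have $z+\xi\ge m\vee\xi$. Therefore
$$\delta=\frac zm+\frac{zu}N=1+\frac{u(S+u)}N,\qquad S+u=z+\xi\ge \frac S2. \tag{5}$$
Let $y(d)=r(d^+/N)$, so that $c=y\mathbf 1_{\{z=0\}}$, and put $\bar c=ye^{-m}$. The function $\bar c$ is nondecreasing. Since $d\le\xi$,
$$cm\le ym\le\beta_2. \tag{6}$$
Finally, $m''\lesssim\sqrt\varepsilon\, m/S$, so
$$\mathcal Lm=\nu z\big(m(d+1)-m(d)\big)+O\big((\sqrt\varepsilon+c)\,m/S\big).$$
The first term is nonpositive, and $cm/S\lesssim\sqrt\varepsilon$ by (6). Consequently
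$$\mathcal Lm\le C\sqrt\varepsilon,\qquad |\mathcal Lm|\lesssim\frac mS(\sqrt\varepsilon+\nu z+c)\lesssim\sqrt\varepsilon+\nu z. \tag{7}$$

## 3. Uniform Averaging Principle

We compare $D$ with the birth–death chain on $\mathbb Z$ with rates
$$\bar\lambda(d)=\rho+\nu m(d),\qquad \bar\mu(d)=1+\bar c(d).$$
Its stationary law $\bar\pi$ is determined by
$$\frac{\bar\pi(d+1)}{\bar\pi(d)}=\frac{\bar\lambda(d)}{\bar\mu(d+1)}. \tag{8}$$
This ratio decreases from $\infty$ to $0$, so $\bar\pi$ exists and is log-concave. We begin with moment estimates.

**Lemma 1.** *Assume (1), and put $v=m/2-z$. Then:*

1. $\mathsf Ee^{v/32}\lesssim1$;
2. $\|\nu m\|_p+\|\nu Z\|_p+\|\varepsilon\tau\|_p+\mathsf Ec\lesssim\sqrt\varepsilon$ *for each $p\in[1,\infty)$;*
3. $\mathsf E[u^2/\tau]\lesssim1$.

*Proof.* (1) The function $v$ is bounded above on the state space, because $m\le z+\sqrt N$. Its jumps have size at most one. On $\{v>0\}$, (5) gives $\delta\le1/2$, so by (7)
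$$\mathcal Lv=\tfrac12\mathcal Lm+\delta-1\le-\tfrac14.$$
On the same set, the sum of the squared jumps weighted by their rates is at most $\rho+1+\delta+Ccm/S\le4$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ now gives $\mathcal Le^{v/32}\le-e^{v/32}/256$ there. On $\{v\le0\}$ we have $\mathcal Le^{v/32}\le R$. Taking expectations proves the claim.

(2) Take $f=m^k$ in the first identity of (2), with $k\ge1$ an integer. By convexity, $m(d+1)^k\ge m^k-km^{k-1}$. Together with (6), this gives
$$\nu\,\mathsf E[Zm^k]\lesssim\sqrt\varepsilon\,\mathsf Em^k+\mathsf Em^{k-1}.$$
Now $m\le2Z+2v^+$. By part (1) and Hölder's inequality, $Q=\|m\|_{k+1}$ satisfies
$$Q^{k+1}\lesssim(\sqrt\varepsilon/\nu+1)Q^k+Q^{k-1}/\nu .$$
Since $\sqrt\varepsilon/\nu\ge\nu^{-1/2}\ge1$, it follows that $Q\lesssim\sqrt\varepsilon/\nu$.

On $\{z\ge2^{k+1}m\}$ we have $\delta\ge2^{k+1}$. The second identity of (2) therefore gives
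$$2^{k+1}\mathsf E[Z^k;Z\ge2^{k+1}m]\le\mathsf E(Z+1)^k\le1+2^k\mathsf EZ^k.$$
Hence $\mathsf EZ^k\lesssim1+\mathsf Em^k$. The remaining bounds follow from $\varepsilon\tau\le\nu m+\sqrt\varepsilon$ and (3).

(3) The jumps of $u$ have size at most one, and (5) gives
$$\mathcal Lu=-u(S+u)/N-\mathcal Lm. \tag{9}$$
Therefore
$$\mathcal Lu^2\le-\frac{u^2}\tau+2|u||\mathcal Lm|+R\le-\frac{u^2}{2\tau}+2\tau(\mathcal Lm)^2+R.$$
By (7) and part (2), $\mathsf E[\tau(\mathcal Lm)^2]\lesssim\sqrt\varepsilon$. Taking expectations finishes the proof. ∎

The next two lemmas replace $\nu Z$ by $\nu m$ and $c$ by $\bar c$. We write $\sum^*$ for a sum, weighted by the rates, over the four transitions $(d,z)\to(d',z')$ with $d'\ne d$. Their total rate is $\rho+1+\nu z+c$.

**Lemma 2.** *Assume (1). If $h:\mathbb Z\to\mathbb R$ is $K$-Lipschitz and $|h|\le K\sqrt{S/(\nu m)}$, then*
$$|\mathsf E[\nu u\,h(D)]|\lesssim K\varepsilon^{1/4}.$$

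*Proof.* We may take $K=1$. Put $k=\nu\tau h$, and let $u'$ be the value of $u$ after a transition. By (9),
$$\mathcal L(uk)=-\nu hu-\frac{\nu hu^2}S-k\,\mathcal Lm+\sum\nolimits^*u'\big(k(d')-k(d)\big).$$
The left side has mean zero, so it suffices to bound the last three terms in $L^1$.

Since $mS\ge N$, we have $\nu|h|/S\le\sqrt{\nu/N}\le\sqrt\nu/\tau$. By Lemma 1(3), the first of these terms contributes $O(\sqrt\nu)$.

Next, $|k|m/S\le\tau\sqrt\nu$. So (7) gives $|k\,\mathcal Lm|\lesssim\sqrt\nu\,\tau(\sqrt\varepsilon+\nu z+c)$. This has mean $O(\sqrt\nu)$ by Lemma 1(2) and $\tau c\le\beta_2$.

For the last term, $|\tau'|\le\tau/S$ gives $|k(d')-k(d)|\lesssim J:=\nu\tau+\sqrt\nu$. Note that $\|J\|_p\lesssim\sqrt\varepsilon$. By (6), $c(1+|u|)=c(1+m)\lesssim1+c$, so classical services contribute at most $C\,\mathsf E[(1+c)J]\lesssim\sqrt\varepsilon$. By Cauchy–Schwarz, the other transitions contribute at most a constant times
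$$\mathsf E[(1+\nu Z)J]+\mathsf E[u^2/\tau]^{1/2}\,\mathsf E[\tau(1+\nu Z)^2J^2]^{1/2}\lesssim\varepsilon^{1/4}.\qquad∎$$

**Lemma 3.** *Assume (1). If $h:\mathbb Z\to\mathbb R$ is $K$-Lipschitz and $|h(d)|\le KN$ for $d\ge0$, then*
$$|\mathsf E[(c-\bar c)h(D)]|\lesssim K\varepsilon^{1/5}.$$

*Proof.* We construct a family of correctors. We use it first to show that queue B is rarely short, and then to prove the claim.

**The Poisson equation.** For $a\in[1/2,1]$, define
$$E_s=(1-as)^ze^{-am(1-s)},\qquad \psi(m,z)=\int_0^1(E_s-E_0)\frac{ds}s .$$
Let $\mathcal B_mf(z)=f(z+1)-f(z)+\frac zm\big(f(z-1)-f(z)\big)$ be the $M/M/\infty$ generator. A direct computation gives $\mathcal B_mE_s=-(s/m)\partial_sE_s$. Hence
$$\mathcal B_m\psi=-\big((1-a)^z-e^{-am}\big)/m.$$
Put $\omega=e^{-a(m\wedge z)}$. Then $E_s\le\omega$ and $|\partial_sE_s|\lesssim(m+z)\omega$. Also $\partial_m\psi=-a\psi+a\int_0^1E_s\,ds$. Thus
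$$|\psi|+|\partial_m\psi|\lesssim(1+m+z)\,\omega. \tag{10}$$
For $z\ge1$ we also have
$$z\,|\psi(m,z-1)-\psi(m,z)|\le az\int_0^1e^{-as(z-1)-am(1-s)}ds\lesssim(1+m)\,\omega. \tag{11}$$
Indeed, the integrand is at most $e\omega$, which suffices when $z\le2m+2$. Otherwise the middle expression is at most $ze^{-am}/(z-1-m)\le2e^{-am}$.

**The corrector estimate.** Suppose that $H:\mathbb Z\to\mathbb R$ satisfies
$$|H(d)|/N+|H(d\pm1)-H(d)|\le K_0(1+m)^2. \tag{12}$$
Put $F(d,z)=H(d)\psi(m(d),z)$. By (5),
$$\mathcal LF=H\mathcal B_m\psi+H\frac{zu}N\big(\psi(m,z-1)-\psi(m,z)\big)+\sum\nolimits^*\big(F(d',z')-F(d,z')\big).$$
We have $|m(d')-m(d)|\le1$ and $|m(d')-m(d)|\lesssim m/S\le m^2/N$. By (10)–(12), the last two terms are bounded in absolute value by $CK_0\big(\Theta_a+c(1+m)^5\big)$, where
$$\Theta_a=(1+\nu z)(1+|u|)(1+m)^5e^{-a(m\wedge z)}.$$
By (6), $c(1+m)^5\lesssim c+\Theta_a$. Taking expectations gives
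$$\Big|\mathsf E\Big[\frac{H}{m}\big((1-a)^Z-e^{-am}\big)\Big]\Big|\lesssim K_0(\mathsf E\Theta_a+\sqrt\varepsilon). \tag{13}$$
Since $m\le2(m\wedge z)+2v^+$,
$$\Theta_a\lesssim\frac{1+|u|}{1+m}\cdot(1+\nu z)(1+v^+)^6\cdot e^{-0.98a(m\wedge z)}.$$
Apply Hölder's inequality with exponents $2$, $100$ and $1/0.49$. Lemma 1 and $\tau\le m$ yield
$$\mathsf E\Theta_a\lesssim\big(\mathsf Ee^{-2a(m\wedge Z)}\big)^{0.49}\le1. \tag{14}$$

**Queue B is rarely short.** The function $H=m$ satisfies (12) with $K_0\lesssim1/N$. So (13) and (14) give
$$|\mathsf E(1-a)^Z-\mathsf Ee^{-am}|\lesssim1/N. \tag{15}$$
On $\{z=0\}$ we have $d\ge0$ and $m\le\sqrt N$, so
$$1/m=d/N+\nu+m/N\lesssim c+\sqrt\varepsilon.$$
Thus $\mathsf E[1/m;Z=0]\lesssim\sqrt\varepsilon$. On the same set $m=2v$. With $t=64\log(1/\varepsilon)$, Lemma 1(1) gives
$$\mathsf P(Z=0)\le t\,\mathsf E[1/m;Z=0]+\mathsf P(2v>t)\lesssim\varepsilon^{0.49}.$$
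Now (15) with $a=1$ shows that $\mathsf Ee^{-m}\lesssim\varepsilon^{0.49}$. Next take $a=1-e^{-2}>0.86$ in (15). Jensen's inequality gives
$$\mathsf Ee^{-2Z}\lesssim(\mathsf Ee^{-m})^a+1/N\lesssim\varepsilon^{0.42}.$$
Inserting both bounds in (14), we obtain $\mathsf E\Theta_1\lesssim\varepsilon^{0.42\cdot0.49}\le\varepsilon^{1/5}$.

**Conclusion.** Take $a=1$ and $H=ymh$, which vanishes for $d\le0$. For $d\ge0$, the increments of $ym$ are $O\big(m/N+dm/(NS)\big)=O(m/N)$. With (6), this shows that (12) holds with $K_0\lesssim K$. The left side of (13) is now $|\mathsf E[(c-\bar c)h(D)]|$, and the lemma follows. ∎

**Remark 1.** We use the full solution $\psi$ rather than the two-term expression in [1, Lemma 2]. That expression is linear in $z$ for $z\ge1$, so it satisfies the Poisson equation at all $z\ge2$ only where $r_3$ vanishes. None of our proofs uses a result of [1].

**Theorem 1 (Uniform averaging principle).** *There is a constant $C=C(\beta_1,\beta_2)$ such that, for all $N,\nu,\rho>0$ satisfying (1),*
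$$\sup_{A\subset\mathbb Z}|\mathsf P(D\in A)-\bar\pi(A)|\le C(\nu+1/N)^{1/5}.$$

*Proof.* We may assume that $\varepsilon$ is small. Put $f=\mathbf 1_A-\bar\pi(A)$ and
$$h(d)=\frac{\sum_{j\le d}f(j)\bar\pi(j)}{\bar\lambda(d)\bar\pi(d)}=-\frac{\sum_{j>d}f(j)\bar\pi(j)}{\bar\lambda(d)\bar\pi(d)}.$$
By (8), $\bar\lambda(d)h(d)-\bar\mu(d)h(d-1)=f(d)$. Combining this with (2) gives
$$\mathsf Ef(D)=-\mathsf E[\nu u\,h(D)]+\mathsf E[(c-\bar c)h(D-1)]. \tag{16}$$
It remains to check the hypotheses of Lemmas 2 and 3.

The drift $b=\bar\lambda-\bar\mu$ is decreasing, and telescoping gives
$$\bar\lambda(d)\bar\pi(d)=\sum_{j\le d}b(j)\bar\pi(j)=-\sum_{j>d}b(j)\bar\pi(j).$$
Using the first sum when $b(d)\ge0$ and the second otherwise, we get $|bh|\le1$. Since $\bar\mu(d)\big(h(d)-h(d-1)\big)=f(d)-b(d)h(d)$, the function $h$ is $2$-Lipschitz.

For an integer $l\ge1$, convexity of $m$ gives $b(d-l)-b(d)\ge\nu lm/S$. So $|h|\le2S/(\nu lm)$ at one of the points $d-l$ and $d$, where $S$ and $m$ are evaluated at $d$. Choosing $l=\lceil\sqrt{S/(\nu m)}\,\rceil$ yields
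$$|h(d)|\le2l+\frac{2S}{\nu lm}\le6\sqrt{\frac S{\nu m}}.$$

For $d\ge N$ we have $m\le1$, so $b\le\sqrt\varepsilon+\nu-\beta_1/e\le-\beta_1/3$. Thus $|h|\le3/\beta_1$ there, and the Lipschitz bound gives $|h(d)|\lesssim N$ for all $d\ge-1$. Lemmas 2 and 3 now bound the two terms of (16). ∎

## 4. Limit Laws for the Backlog

From now on $r$ is fixed, $N\to\infty$ and $\nu\to0$. Put
$$w=N/\log N,\qquad \Delta(d)=\log\big(\bar\lambda(d)/\bar\mu(d+1)\big).$$
By Theorem 1 and Lemma 5 in Appendix A, the limit law of $D$ can be read off from $\Delta$. We use the following consequence of (4):
$$\text{if }|d|\gg\sqrt N+\nu N,\quad\text{then}\quad m(d)\sim\begin{cases}N/d,&d>0,\\ |d|,&d<0.\end{cases} \tag{17}$$

The central regime is
$$N\nu\to\theta\in[0,\infty),\qquad \nu w^2\to\kappa\in(0,\infty],\qquad (\rho-1)w\to\gamma\in\mathbb R. \tag{18}$$
It implies (1) for large $N$. If $\kappa<\infty$, then $\theta=0$. Define an interval $I$, a drift $b_\infty$ and a probability density $p$ on $I$ by
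$$\begin{array}{llll}
\kappa=\infty:& I=[0,1],& b_\infty(s)=\gamma+\theta/s,& p(s)\propto s^\theta e^{\gamma s};\\[2pt]
\kappa<\infty:& I=(-\infty,1],& b_\infty(s)=\gamma+\kappa s^-,& p(s)\propto e^{\gamma s-\kappa(s^-)^2/2}.
\end{array}$$

**Lemma 4.** *Under (18), $D/w$ converges in distribution to the law with density $p$.*

*Proof.* Let $d=\lfloor sw\rfloor$. For $s>0$, (17) gives $m\sim(\log N)/s$, while $y\asymp1/\log N$. Hence
$$w\nu m\to\theta/s,\qquad \bar c=N^{-1/s+o(1)}. \tag{19}$$
So $w\Delta(d)\to\gamma+\theta/s$ for $0<s<1$, and $w\Delta(d)\to-\infty$ for $s>1$. For $s<0$ we have $\bar c=0$ and $m\sim|s|w$. Since $\nu w\to0$, it follows that $w\Delta(d)\to\gamma+\kappa|s|$. Apply Lemma 5 and Theorem 1. ∎

**Theorem 2 (Plateau and collapse).** *Let $\rho=1$, $N\to\infty$ and $\nu\to0$. Let $G$ be a standard Gaussian variable. The stationary backlog $X$ behaves as follows.*

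*(a) If $N\nu\to\infty$, then $X\log(1/\nu)/N\to1$ in probability.*

*(b) If $N\nu\to\theta\in[0,\infty)$ and $\nu w^2\to\infty$, then $X/w\Rightarrow\mathrm{Beta}(\theta+1,1)$. In particular, the limit is uniform on $[0,1]$ whenever $\log^2N/N^2\ll\nu\ll1/N$.*

*(c) If $\nu w^2\to\kappa\in(0,\infty)$, then*
$$\mathsf P(X>Z)\to\Big(1+\sqrt{\frac{\pi}{2\kappa}}\Big)^{-1}.$$
*Given $X>Z$, the variable $X/w$ converges to the uniform law on $[0,1]$. Given $X\le Z$, we have $X/\log N\Rightarrow\sqrt\kappa/|G|$.*

*(d) If $\nu w^2\to0$ and $N^2\nu\to\infty$, then $X/(N\sqrt\nu)\Rightarrow1/|G|$. If $N^2\nu$ is bounded, then $X$ is tight.*

*Proof.* We pass from $D$ to $X$ in two ways. By (3), Lemma 1(3) and $\tau\le\xi$,
$$X=D^++X\wedge Z=D^++O_{\mathsf P}(\sqrt N), \tag{20}$$
$$X=\xi-\nu N+u=\xi-\nu N+O_{\mathsf P}(\sqrt\xi). \tag{21}$$

(a) Put $\sigma=N/\log(1/\nu)$, so that $\sigma\gg\sqrt N+\nu N$. At $d=\lfloor s\sigma\rfloor$ with $s>0$, (17) gives
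$$\sigma\nu m\sim N\nu/s\to\infty,\qquad \nu m=\nu^{1+o(1)},\qquad \bar c=\nu^{1/s+o(1)}.$$
Thus $\sigma\Delta(d)$ tends to $+\infty$ for $s<1$ and to $-\infty$ for $s>1$. By Lemma 5 and Theorem 1, $D/\sigma\to1$ in probability. Now use (20).

(b) Combine Lemma 4 with (20).

(c) Lemma 4 gives the limit of $\mathsf P(D>0)$. With (20), it also gives the conditional law on this event. Given $D\le0$, it gives $|D|/w\Rightarrow|G|/\sqrt\kappa$. By (17), $\xi=N/m$ is then asymptotic to $N/|D|$ in probability. So $\xi/\log N\Rightarrow\sqrt\kappa/|G|$. Since $\nu N\to0$, (21) proves the claim.

(d) In both cases $\sigma=\nu^{-1/2}\gg w$. For $s<0$, (17) gives $\sigma\Delta(\lfloor s\sigma\rfloor)\to|s|$. The estimates (19) remain valid, with $\theta=0$. So for $s>0$ and large $N$, monotonicity gives
$$\sigma\Delta(\lfloor s\sigma\rfloor)\le\sigma\Delta(\lfloor2w\rfloor)\to-\infty.$$
Hence $\sqrt\nu D\Rightarrow-|G|$, and $\xi/(N\sqrt\nu)\Rightarrow1/|G|$ by (17). Both assertions follow from (21). ∎

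**Remark 2.** None of these limits depends on the classical rate $r$, which enters at a finer scale. For example, let $r(s)=\beta s$, $\rho=1$ and $N\nu/\log N\to\alpha\in(0,\infty)$. Define $\ell$ by $\ell^3e^\ell=\beta N$. At $d=\lfloor N/\ell+sN/\ell^2\rfloor$ we have $m=\ell-s+o(1)$, and therefore $(N/\ell^2)\Delta(d)\to\alpha-e^s$. Lemma 5, Theorem 1 and (20) give
$$\exp\big(\ell^2X/N-\ell\big)\Rightarrow\mathrm{Gamma}(\alpha,1).$$

## 5. Functional Limit Theorem

We next show that the classical channel acts as a reflecting boundary. Assume (18), and set $\mathcal Gg=g''+b_\infty g'$. Let $\mathcal D$ consist of the functions $g\in C^2(I)$ such that

- $g'(1)=0$;
- $g'(0)=0$ if $\kappa=\infty$, and $g$ is constant near $-\infty$ if $\kappa<\infty$.

Let $W_\infty$ be the continuous $I$-valued solution of the martingale problem for $(\mathcal G,\mathcal D)$ with initial density $p$. It is unique in law (Appendix A.2).

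If $\kappa=\infty$ and $\gamma=0$, then $W_\infty$ is a Bessel process of dimension $1+\theta$, run at twice the usual speed and reflected at $1$. On the plateau, it is Brownian motion reflected at $0$ and $1$. If $\kappa<\infty$, it has an Ornstein–Uhlenbeck drift on the negative half-line.

**Theorem 3 (Functional limit theorem).** *Under (18), the stationary processes satisfy*
$$\frac1w\big(X(w^2t),Z(w^2t)\big)_{t\ge0}\Rightarrow\big(W_\infty^+(t),W_\infty^-(t)\big)_{t\ge0}$$
*in the Skorohod topology.*

*Proof.* Put $W_N(t)=D(w^2t)/w$ and $W=W_N(0)$. Fix a horizon $T$, and let $\Pi$ be the nearest-point projection onto $I$. Constants may now depend on the test functions and on the parameter sequence.

**Location of the services.** Fix $\eta\in(0,1/2)$. Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1-\eta]$ and to $0$ on $[1-\eta/2,\infty)$. Apply Lemma 3 to $h(d)=w\chi(d/w)$. With (19), this gives
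$$w\,\mathsf E[c;W\le1-\eta]\le w\,\bar c\big((1-\eta/2)w\big)+o(1)\to0. \tag{22}$$

On $\{W\ge\eta\}$ we have $\tau\le m\le(\log N)/\eta$, and $w\nu m-\theta/W\to0$ uniformly. By Lemma 1(3), $w\nu\,\mathsf E[|u|;W\ge\eta]\lesssim w\nu\sqrt{(\log N)/\eta}\to0$. Hence
$$\mathsf E\big[|w\nu Z-\theta/W|;W\ge\eta\big]\to0. \tag{23}$$

Now let $\chi$ increase linearly from $0$ at $1/2$ to $1$ at $3/4$, and be constant elsewhere. Taking $f(d)=w\chi(d/w)$ in (2), and using (23), gives
$$w\,\mathsf E[c;W\ge3/4]\le C+w|\rho-1|+w\nu\,\mathsf E[Z;W\ge1/4]=O(1).$$
Together with (22) and (3), this yields
$$w\,\mathsf Ec+w\nu\,\mathsf EZ=O(1). \tag{24}$$

**Convergence of the generators.** Extend $g\in\mathcal D$ to $\mathbb R$ as $g\circ\Pi$. Then $g'$ is Lipschitz with compact support, and $g''$ is continuous off $\partial I$. The limit law of $W$ has no atoms, and $\mathsf E[\nu Z+c]\to0$. So Taylor's formula gives
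$$w^2\mathcal Lg(W)=g''(W)+w(\rho-1+\nu Z-c)\,g'(W)+o_{L^1}(1).$$
Since $|g'|\le C\eta$ on $[1-\eta,\infty)$, (22) and (24) show that $w\,\mathsf E[c|g'(W)|]\le C\eta+o(1)$.

For the decay term, suppose first that $\kappa=\infty$. On $\{W\ge\eta\}$ we use (23). On $\{W<\eta\}$ we have $|g'(W)|\le CW^+$. There, $w\nu Zg'(W)$ contributes at most $C\eta$ by (24), and $\theta g'(W)/W$ contributes at most $C\,\mathsf P(0<W<\eta)$.

If $\kappa<\infty$, write instead $w\nu Z=\nu w^2W^-+w\nu(X\wedge Z)$. The last term has mean at most $w\nu\sqrt N\to0$.

Let $N\to\infty$ and then $\eta\to0$. Since $\mathsf P(W\notin I)\to0$, in both cases
$$\mathsf E\,|w^2\mathcal Lg(W)-\mathcal Gg(\Pi W)|\to0. \tag{25}$$

**Confinement.** Let $\chi$ be smooth and nondecreasing, equal to $0$ below $1+\eta$ and to $1$ above $1+2\eta$. Classical services cannot increase $\chi(W)$. Therefore
$$w^2\mathcal L\chi(W)\le C(1+w\nu Z)\mathbf 1_{\{W\ge1+\eta/2\}}.$$
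The right side has mean tending to zero, by Lemma 4 and (23). Optional stopping and stationarity give
$$\mathsf P\Big(\sup_{t\le T}W_N(t)\ge1+2\eta\Big)\le\mathsf E\chi(W)+T\,\mathsf E\big(w^2\mathcal L\chi(W)\big)^+\to0.$$
If $\kappa=\infty$, the same argument applies to a nonincreasing $\chi$ that equals $1$ below $-2\eta$ and $0$ above $-\eta$. In this case decays cannot increase $\chi(W)$, and $c=0$ whenever $D\le0$. Thus, for every $\kappa$, $\sup_{t\le T}|W_N-\Pi W_N|\to0$ in probability.

If $\kappa<\infty$, we also need a lower bound on the paths. Let $Y$ count message arrivals minus pair generations. No classical service occurs while $D\le0$, so
$$\inf_{t\le w^2T}D(t)\ge D(0)\wedge0-2\sup_{t\le w^2T}|Y(t)|.$$
The right side divided by $w$ is tight. This proves compact containment.

**Tightness and identification of the limit.** By (25) and stationarity, uniformly on $[0,T]$,
$$g(W_N(t))=g(W_N(0))+\int_0^t\mathcal Gg(\Pi W_N(s))\,ds+M_N(t)+o_{\mathsf P}(1),$$
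where $M_N$ is the Dynkin martingale. Its jumps are $O(1/w)$, and $\langle M_N\rangle$ grows at rate at most $C(1+\nu Z+c)$. Since $\mathsf E[\nu Z+c]\to0$, the processes $\langle M_N\rangle$ are $C$-tight, that is, tight with continuous limit points. This implies tightness of $M_N$ [17, Theorem VI.4.13], and the limit points are continuous because the jumps vanish. As $\mathcal Gg$ is bounded, $g(W_N)$ is $C$-tight.

For each $K$, we can choose $g\in\mathcal D$ strictly increasing on $I\cap[-K,1]$. With the confinement estimates, this shows that $W_N$ is $C$-tight. The martingales $M_N$ are bounded in $L^2$ on $[0,T]$, so every limit point solves the martingale problem for $(\mathcal G,\mathcal D)$. Its initial density is $p$ by Lemma 4. Hence $W_N\Rightarrow W_\infty$.

**The individual queues.** The process $U=X\wedge Z$ has unit jumps. It increases at rate at most $3$ and decreases at rate at least $U^2/N$. Flow balance gives $\mathsf P(U=k+1)\le\frac12\mathsf P(U=k)$ for $k\ge3\sqrt N$. So $\mathsf P(U\ge4\sqrt N)\lesssim2^{-\sqrt N}$. Counting upward jumps from such states gives
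$$\mathsf P\Big(\sup_{t\le w^2T}U(t)>4\sqrt N+1\Big)\lesssim(1+w^2T)\,2^{-\sqrt N}\to0.$$
Since $(X,Z)=(D^++U,\,D^-+U)$ and $\sqrt N\ll w$, the theorem follows. ∎

## 6. Discussion

### Notes on the memory lifetime

In the units of [1], $N\nu=1/(M\mu_AT_n)$, which turns Theorem 2 into the table of Section 1. One unit of time in Theorem 3 corresponds to a physical time of order $n/\log^2n$. The collapse therefore occurs when a pair can survive for as long as the backlog needs to diffuse between $0$ and the barrier.

At higher loads, (3) gives $\beta_2\mathsf EX/N\ge\mathsf Ec\ge\rho-1$. So for fixed $\rho>1$, no memory makes the mean backlog $o(n)$.

### Notes on protocol design

The plateau is caused by the rule that closes the classical channel whenever a pair is stored. Suppose instead that classical services occur at rate $r(x/N)$ for every $z$, and let $\rho=1$ and $\nu\le1/N$. The Lyapunov argument of Section 2 still applies, and
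$$\mathcal L(d^-)^2\le2d^-\big(r(x/N)-\nu z\big)+R\le2\beta_2xz/N-2\nu(d^-)^2+R.$$
Hence $\mathsf ED^-\lesssim\nu^{-1/2}$. Flow balance then gives
$$\beta_1\mathsf EX/N\le\nu\,\mathsf EZ\le\nu(\mathsf ED^-+\sqrt N)\lesssim\sqrt\nu.$$
Throughout the plateau, keeping both channels open thus reduces the backlog from order $n/\log n$ to $O(\sqrt{n/T_n})$.

### Scope of the results

All our results concern the stationary system, with constant $r_1$ and linear $r_4$. Regulated arrivals, as in the second example of [1], add a restoring force and are not covered. We do not claim that the exponent $1/5$ is optimal. Remark 2 shows that $\log N$ carries a correction of order $\log\log N$, so at moderate $n$ one should compute with $\bar\pi$ rather than with its limits.

## Appendix A. Additional mathematical details

### A.1. Limits of log-concave laws

**Lemma 5.** *Let $\bar\pi_N$ be strictly positive laws on $\mathbb Z$ such that $\Delta_N(d)=\log(\bar\pi_N(d+1)/\bar\pi_N(d))$ is nonincreasing. Let $\bar D_N$ have law $\bar\pi_N$, and let $\sigma_N\to\infty$. Suppose that*
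$$\sigma_N\Delta_N(\lfloor a_N+s\sigma_N\rfloor)\to q(s)\in[-\infty,\infty]$$
*for all but finitely many $s$, where $q$ takes both positive and negative values.*

1. *If $q$ is finite on a nonempty open interval $J$, equals $+\infty$ to its left and equals $-\infty$ to its right, then $(\bar D_N-a_N)/\sigma_N$ converges to the law on $J$ with density proportional to $\exp\int^sq$.*
2. *If $q=+\infty$ to the left of $s_0$ and $q=-\infty$ to its right, then $(\bar D_N-a_N)/\sigma_N\to s_0$ in probability.*

*Proof.* (1) Interpolate $\log\bar\pi_N$ linearly, write it as a function of $s$, and normalize it to vanish at a point of $J$. The result $\Phi_N$ is concave, and its slopes converge to $q$. By monotonicity, the slopes are uniformly bounded on compact subsets of $J$ for large $N$. So $\Phi_N\to\int^sq$ on $J$, and $\Phi_N\to-\infty$ outside $\bar J$. Since $q$ takes both signs, concavity gives $\Phi_N(s)\le C-|s|/C$ for large $N$. Dominated convergence completes the proof.

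(2) Fix $\eta>0$ and $K>0$. For large $N$, the slopes beyond $s_0+\eta$ are below $-K$. Shifting by $\lfloor\eta\sigma_N\rfloor$ shows that the mass beyond $s_0+3\eta$ is at most $e^{-K\eta/2}$. The left tail is treated in the same way, and $K$ is arbitrary. ∎

### A.2. The limiting diffusion

Let $\bar I$ be the closure of $I$ in $[-\infty,\infty]$. Consider $\mathcal Gg=(pg')'/p$ on those $g\in C(\bar I)$ that are $C^2$ in the interior, have $\mathcal Gg\in C(\bar I)$, and satisfy $pg'\to0$ at each regular boundary point. This operator generates a Feller semigroup [18, Chapter 8, Theorem 1.1], so its martingale problem is well posed [18, Chapter 4, Theorem 4.1]. The point $1$ is regular and $-\infty$ is inaccessible. When $\kappa=\infty$, the point $0$ is regular for $\theta<1$ and inaccessible for $\theta\ge1$.

It suffices to test against $\mathcal D$. Let $g$ belong to the domain just described.

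If $\kappa=\infty$, then $pg'$ has a limit at $0$. This limit vanishes, by the boundary condition when $\theta<1$ and by boundedness of $g$ when $\theta\ge1$. Thus $g'(s)=p(s)^{-1}\int_0^sp\,\mathcal Gg$, which shows that $g\in\mathcal D$.

If $\kappa<\infty$, then $g$ agrees on each $[-K,1]$ with an element of $\mathcal D$. For continuous $I$-valued solutions, the martingale property extends to $g$ by localization.

## References

[1] K. S. Elsayed, O. Izyumtseva, W. R. KhudaBukhsh and A. Rizk. Stochastic analysis of entanglement-assisted quantum communication channels. arXiv:2412.16157.

[2] T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*, Springer, 1992, 186–209.

[3] H.-W. Kang, T. G. Kurtz and L. Popovic. Central limit theorems and diffusion approximations for multiscale Markov chain models. *Ann. Appl. Probab.* 24 (2014).

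[4] M. J. Luczak and J. R. Norris. Averaging over fast variables in the fluid limit for Markov chains: application to the supermarket model with memory. arXiv:1001.0895.

[5] S. Allmeier and N. Gast. Bias and refinement of multiscale mean field models. arXiv:2211.11382.

[6] A. D. Barbour. Stein's method and Poisson process convergence. *J. Appl. Probab.* 25A (1988).

[7] T. C. Brown and A. Xia. Stein's method and birth-death processes. *Ann. Probab.* 29 (2001).

[8] A. Braverman and J. G. Dai. Stein's method for steady-state diffusion approximations of $M/Ph/n+M$ systems. *Ann. Appl. Probab.* 27 (2017).

[9] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14 (1982).

[10] J. Elf, J. Paulsson, O. G. Berg and M. Ehrenberg. Near-critical phenomena in intracellular metabolite pools. *Biophys. J.* 84 (2003).

[11] X. Liu, Q. Gong and V. G. Kulkarni. Diffusion models for double-ended queues with renewal arrival processes. *Stoch. Syst.* 5 (2015).

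[12] B. Büke and H. Chen. Fluid and diffusion approximations of probabilistic matching systems. *Queueing Syst.* 86 (2017).

[13] M. Zubeldia, P. R. Jhunjhunwala and S. T. Maguluri. Matching queues with abandonments in quantum switches: stability and throughput analysis. *Oper. Res.* 74 (2026).

[14] S. M. Varma and S. T. Maguluri. A heavy traffic theory of matching queues. arXiv:2110.10375.

[15] E. G. Coffman, A. A. Puhalskii and M. I. Reiman. Polling systems in heavy traffic: a Bessel process limit. *Math. Oper. Res.* 23 (1998).

[16] L. Laurence and P. Robert. Scaling methods for stochastic chemical reaction networks. *Stochastic Process. Appl.* 194 (2026).

[17] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. 2nd ed., Springer, 2003.

[18] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
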